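# Reoptimization in Order Picking and Dial-a-Ride: How Bad Is the Worst Case?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reoptimization (*Reopt*) computes a new shortest plan whenever an order arrives. It is a standard policy in warehouses and, under the name REPLAN, a classical algorithm for online dial-a-ride. Its strict competitive ratio has been unknown in both settings. We determine this ratio, taken over all capacities. For order picking with a pushcart or a robotic cart, it is exactly 7/2 in rectangular warehouses with the depot on a cross-aisle, and exactly 4 in general networks. For dial-a-ride in general networks, it is exactly 4 if the vehicle must return to the depot and exactly 31/7 otherwise. With unlimited capacity, both dial-a-ride ratios equal 3. All lower bounds hold for every way of breaking ties. They show that cheap requests can steer *Reopt* through a long sequence of small, locally optimal decisions. As a consequence, immediate reoptimization has a strictly worse guarantee than ignoring new requests until the current plan is finished.

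## 1 Introduction

Pickers in e-commerce warehouses receive new orders while they are still collecting earlier ones, and on-demand transport faces the same situation. A natural response is to solve the static problem again at every arrival, starting from the current position and load. We call this policy *Reopt*.

Every plan of *Reopt* is optimal for the known work. However, executing a plan moves the picker and fills her cart, and these commitments carry over to later plans. In this paper, we determine how much they can cost. Section 1.1 discusses earlier work and Section 1.2 states the results.

### 1.1 Literature review

Henn (2012) analyzed reoptimization for online order batching with replanning at the depot only. The starting point of this paper is the study of Lorenz et al. (2024a) on the *Online Order Batching, Sequencing, and Routing Problem (OOBSRP)*. They show that *Reopt* is asymptotically optimal under several stochastic assumptions, and that its ratio is 2 if an additive constant may depend on the warehouse. Without this constant, they obtain the ratio 5/2 when plans change only at the depot. When a started batch may be changed, they prove an upper bound of 4 and leave its tightness open. In experiments, such interventions are beneficial (Lorenz et al., 2024b).

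The question is older in online routing. Ausiello et al. (2001) proved the ratio 5/2 for a replanning algorithm for the open online TSP. Ascheuer et al. (2000) studied REPLAN for dial-a-ride, together with IGNORE, which always finishes its current plan first. The ratio of IGNORE is 5/2 in the closed problem and 4 in the open one (Ascheuer et al., 2000; Krumke, 2001; Birx and Disser, 2020). Policies that wait do better (Ascheuer et al., 2000; Baligács et al., 2023). For REPLAN with arbitrary capacity, upper bounds of 7/2 (closed; Krumke, 2001) and 4 (open; Birx, 2020) have been reported. To our knowledge, no lower bound above 5/2 was known (cf. Baligács et al., 2023).

We build on four earlier ideas. Lorenz et al. (2024a) identified commitments to a batch and back-and-forth walking as the weaknesses of *Reopt*. Birx and Disser (2020) lure a server with closely spaced requests, and Birx et al. (2023) block one with a full load. Mosheiov (1994) showed that a pickup-and-delivery cycle becomes feasible when it is started at a suitable point.

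### 1.2 Contribution

We prove matching upper and lower bounds on the strict competitive ratio of *Reopt*.

- In rectangular warehouses, the ratio is **7/2** for both pushcarts and robotic carts (Theorem 1). For robotic carts, we assume that the depot lies on a cross-aisle. Allowing interventions therefore raises the pushcart ratio from 5/2 to 7/2.
- In general networks, the ratio is **4** for both carts and for closed dial-a-ride (Theorem 2).
- For open dial-a-ride in general networks, the ratio is **31/7 ≈ 4.43** (Theorem 3). Thus REPLAN is strictly worse than IGNORE in both the closed and the open problem.
- With unlimited capacity, the ratio is **3** for closed and open dial-a-ride (Theorem 4).

Theorems 2 and 3 exceed the two reported upper bounds for REPLAN. Those bounds therefore cannot hold in all continuous metric spaces when the server replans from its exact position. In our networks, the server drifts away from *all* request locations at almost full speed, although it always follows a shortest path towards one of them. This cannot happen on the line, or if the server is confined to segments between request locations, and we make no claim about those settings.

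Section 2 defines the problems, Section 3 contains the analysis, and Section 4 concludes. Longer arguments are given in the Electronic Companion.

## 2 Problem description

A *network* is a finite connected graph with positive edge lengths, viewed as a continuous metric space with distance $d$. A single picker, or vehicle, starts at the depot $s$ at time 0. She moves at unit speed and may turn anywhere. Handling takes no time. A *rectangular warehouse* is a grid of vertical aisles and horizontal cross-aisles, with items stored in the aisles. In a general network, items may be stored anywhere.

### 2.1 Offline problems with complete information

In OOBSRP, an *order* is a finite set of item locations with a release time. Orders are partitioned into *batches* of at most $c$ orders, which are collected one after another. In the system *Pcart*, each batch starts and ends at the depot, and may also pass it in between. In the system *Robot*, a batch ends with its last pick and the next batch starts there.

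In *dial-a-ride*, a *request* $u\to v$ must be picked up at $u$ after its release and delivered at $v$, without intermediate unloading. The vehicle has $c$ seats. In the *closed* problem it must finally return to $s$, whereas the *open* problem ends with the last delivery.

The objective is always the completion time. As in Lorenz et al. (2024a), $CIOPT(I)$ denotes the complete-information optimum of instance $I$.

### 2.2 Online problems and the reoptimization policy

Online, orders and requests become known at their release times $r_1\le\dots\le r_n$. At each release, *Reopt* computes a shortest plan for all known work from the current position and load. It follows this plan without waiting. Operations that are due at the moment of a release are performed before replanning. Between two consecutive *stops*, where operations take place, a plan follows a shortest path.

An order is *commenced* once one of its items has been picked. It must then be completed in the current batch. All other assignments may be revised.

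The *strict competitive ratio* $\sigma(Reopt)$ is the supremum of $Reopt(I)/CIOPT(I)$ over all instances on the stated class of networks. Except in Theorem 4, the supremum includes all finite capacities. All our bounds hold however *Reopt* chooses among shortest plans.

## 3 Exact competitive analysis of *Reopt*

Section 3.1 collects general upper bounds. Section 3.2 treats rectangular warehouses, and Section 3.3 treats general networks.

### 3.1 Properties of *Reopt*

Let $P$ be the route of $CIOPT$, let $e$ be its endpoint, and let $p$ be the position of *Reopt* at time $r_n$. Note that $d(s,p)\le r_n\le CIOPT(I)$. The first lemma restates the argument behind Proposition 4 of Lorenz et al. (2024a).

**Lemma 1.** *In Pcart, Robot, and closed dial-a-ride,*
$$Reopt(I)\le 3\,CIOPT(I)+\min\{d(p,s),d(p,e)\}\le 4\,CIOPT(I).$$
*In closed and open dial-a-ride with $c=\infty$, we have $Reopt(I)\le 3\,CIOPT(I)$.*

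*Proof.* At time $r_n$, the picker can walk to the nearer end of $P$ and traverse $P$ to complete the current batch or unload. A second traversal serves everything else as $CIOPT$ does. In *Robot*, the second traversal runs opposite to the first, which is feasible because a solution can be reversed once all orders are released. For $c=\infty$, it suffices to return to $s$ and traverse $P$ once. ∎

**Lemma 2.** *Let $P$ be a walk of length $\ell$ from $s$ to $e$ in a rectangular warehouse. Suppose that $e=s$, or that $s$ lies on a cross-aisle and $e$ on an aisle. Then there is a set $\mathcal C\supseteq P$ that contains every shortest path between two of its points and satisfies*
$$d(s,p)+d(p,e)\le\ell\qquad\text{for all }p\in\mathcal C.$$

*Proof.* See Electronic Companion A. ∎

### 3.2 Performance of *Reopt* in rectangular warehouses

**Theorem 1.** *In rectangular warehouses, $\sigma(Reopt)=7/2$ in Pcart, and also in Robot with the depot on a cross-aisle. For each $c\ge5$, both systems have an instance with ratio at least $(28c+124)/(8c+267)$.*

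*Proof.* *Reopt* moves only along shortest paths towards points of $P$, so it stays in the set $\mathcal C$ of Lemma 2. Hence the minimum in Lemma 1 is at most $CIOPT(I)/2$, which gives the upper bound.

For the lower bound, we keep a future batch exactly full. Each new order then pushes a slightly longer order into the current batch.

*The instance.* The warehouse has a front and a rear cross-aisle, and 20 aisles of length $W=4c+40$ at spacing $\varepsilon=1/200$. The depot is at the front of aisle 2. Aisles 1 and 3 are the *main aisles*, and the other 18 are *side aisles*. Heights are measured from the front.

Let $U(y)$ be the set of points at heights $1,\dots,y$ in both main aisles. Let $Z$ be the set of points at height 1 in the side aisles. For $j=1,\dots,c-1$, put $p_j=4j+16$ and $t_j=8j+16+\varepsilon$. The following orders arrive.

- At time 0: an order $b_0$ with the two points at height 22 in the main aisles.
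- At time $t_1$: the *baits* $b_j=U(p_j+6)$ for $j=1,\dots,c-1$, and the order $B=U(W-1)\cup Z$.
- At each time $t_j$: one *filler* with item set $Z$.
- In *Robot* only, at time $t_1$: $2c^2$ *anchors*, each with a single item at height 1 in aisle 2.

There are only $2c$ other orders, so every solution in *Robot* has a batch consisting only of anchors.

*Claim.* At time $t_j$, the picker is at height $p_j$ in a main aisle, which we call the *near* aisle. The commenced orders are $b_0,\dots,b_{j-1}$, all in the current batch. The items of $b_{j-1}$ in the other, *far* aisle are unpicked. For $j\ge2$, so are its items below height $p_j-4$ in the near aisle.

For $j=1$, the picker has collected one item of $b_0$ and has descended two units towards the other. Now assume the claim for $j$ and write $p=p_j$, so that $20\le p\le W-28$.

One feasible plan adds $b_j$ to the current batch, which then needs vertical distance $3p+24$. A second batch takes $B$, the $j$ fillers and the later baits. These are exactly $c$ orders and need vertical distance $2W+36$. Horizontal travel is below 1. In *Robot*, the second batch can end at the anchors, which then cost nothing. Thus an optimal plan has length at most $3p+2W+61$. We fix any optimal plan.

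Contract each cross-aisle to a vertex. This gives a graph $\Gamma$ of 20 paths, each with $W$ unit edges, between the front and the rear. We measure lengths in $\Gamma$ and use the following consequence of connectivity.

(∗) If a walk visits both main aisles and all heights $1,\dots,y$ in one of them, it misses at most one edge of that aisle between heights 0 and $y+1$.

Let $S$ be the batch containing $B$, and let its walk run from $x$ to $x'$. We show that this walk has length at least $2W+26+d_\Gamma(x,x')$. Add two copies of each missed edge of the main aisles, at most four edges by (∗). Then remove one copy of the cycle formed by these aisles. Degree parities are unchanged, so the remainder contains a simple path from $x$ to $x'$. This path uses at most three aisles. Each of at least 15 other side aisles contributes two more edges, which gives the bound.

Replace the walk of $S$ by a shortest path. In *Robot*, also insert a detour of length 2 to the front after a batch consisting only of anchors. The resulting walk $Q$ satisfies
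$$|Q|\le 3p+37. \tag{1}$$
Split $Q$ into $Q_1Q_2$ at this visit to the front. In *Pcart*, let $Q_1=Q$. Every batch other than $S$ lies within $Q_1$ or within $Q_2$, and $|Q_1|\ge p$. We proceed in four steps.

(a) *No waiting bait outside $S$ is collected in $Q_2$.* Otherwise $Q_2$ visits $U(p+6)$. If it passes the front between the two top items, then $|Q_2|\ge3(p+6)$. If not, then $|Q_2|\ge2W-2$ by (∗). Both contradict (1).

(b) *$Q_1$ visits the unpicked locations listed in the claim.* This is clear unless $S$ is the current batch. In that case $S$ contains $b_0$ and $B$, so it omits one of the $c-1$ baits. That bait is waiting, contains these locations, and lies in $Q_1$ by (a).

(c) *$Q_1$ avoids the rear.* Suppose not. For $j=1$, we get $|Q_1|\ge2W-20>97$. For $j\ge2$, each unit layer above height $p$ is crossed at least twice. Each layer below $p$ is crossed an odd number of times. By (b) and (∗), at least $p-6$ of these are crossed at least three times. Hence $|Q_1|\ge2W+p-12$. Both bounds contradict (1).

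So $Q_1$ is a walk in a tree. It descends from height $p$ and uses each of its other edges at least twice. By (b), its length within the main aisles is at least $p+2(p+2)=3p+4$.

(d) *The bait $b_j$ joins the current batch.* A filler outside $S$ would add at least 35 in the side aisles. A bait $b_i$ with $i>j$ outside $S$ would give $|Q_1|\ge3p+40$. Both contradict (1). Thus $S$ consists exactly of $B$, the fillers and the later baits, and $b_j$ is collected in $Q_1$.

After reaching the front, $Q_1$ cannot return to height $p$ in the near aisle, since this would give $|Q_1|\ge5p+4$. So the top item of $b_j$ in the near aisle is picked before the front is reached. The current batch is still open then, because it has items in the far aisle.

Apart from anchors, $b_j$ is the only new order in the current batch. By optimality, the picker walks straight up to $p+6$, commences $b_j$, and descends. After 8 time units she is at height $p+4$. This proves the claim for $j+1$.

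The same estimates show that the plan at time $t_{c-1}$ has length at least $3p_{c-1}+2W$. Therefore $Reopt(I)\ge28c+124$.

Offline, wait until time 25 and collect $B$ and all baits in time $2W+37$. All fillers have arrived by then. Collect them together with $b_0$ in time 125, in *Robot* ending at the anchors. Hence $CIOPT(I)\le8c+267$. Letting $c\to\infty$ completes the proof. ∎

### 3.3 Performance of *Reopt* in general networks

Lemma 2 has no analogue in general networks. We first build a device that drives the picker away from all her work, and then apply it to each problem.

#### 3.3.1 Steering the picker away

Let $N\ge3$, let $T$ be a multiple of $N$, and let $D\ge10$. For $t=0,\dots,T$, define
$$q_t=\lceil t/N\rceil,\qquad i_t=t-(q_t-1)N\in\{1,\dots,N\}.$$
A *ramp* over nodes $x_1,\dots,x_N$ is a path $v_0,\dots,v_T$ of unit edges, together with a *chord* of length $D+t-3q_t$ from each $v_t$ to $x_{i_t}$. Every chord has length at least $D-2$.

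**Lemma 3.** *Let the picker stand at $v_{t-1}$, with no remaining stop on the ramp. Let $F_j$ be the optimal remaining time if she stood at $x_j$ with the same load. Suppose that, for some $C$,*
$$F_{i_t}\le C,\qquad F_j>C-1\ \text{ for all }j,\qquad F_j>C+2\ \text{ for }j<i_t. \tag{2}$$
*Then, among plans that leave the ramp by a chord, every shortest one walks to $v_t$ and takes the chord there. Its length exceeds $D+t-3q_t+C$, by at most 1.*

*Proof.* Reaching the end of chord $t'$ takes longer than reaching the end of chord $t$ by
$$\Delta=\begin{cases}3(q_t-q_{t'})-2,&t'<t,\\ 2(t'-t)-3(q_{t'}-q_t),&t'>t.\end{cases}$$
Since $t'-t=N(q_{t'}-q_t)+i_{t'}-i_t$ and $N\ge3$, we always have $\Delta\ge-2$. If $i_{t'}\ge i_t$, then $\Delta\ge1$. By (2), $\Delta+F_{i_{t'}}>C\ge F_{i_t}$ for all $t'\neq t$. ∎

To enforce (2) cheaply, we use a *counter*. It consists of a hub $h$, a node $h'$, and nodes $x_1,\dots,x_N$, each joined to $h$ and to $h'$ by edges of length 4. Apart from the ramp, it meets the rest of the network only at $h$. In our networks, no shortest path between two remaining stops, or from an $x_j$ to such a stop, uses the ramp.

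The counter runs in steps $t=1,\dots,T$, one time unit apart. Put $k_t=N+q_t$.

- In order picking, step 1 releases $j$ orders $\{x_j,h\}$ for each $j$. Every step $t$ adds orders $\{h',h\}$ until the counter has $k_tc+i_t$ orders in total.
- In dial-a-ride, these orders become requests $x_j\to h$ and $h'\to h$. Step $t$ also raises the number of requests $h\to h'$ to $k_tc$.

Let $\kappa=8$ in *Robot* and $\kappa=16$ otherwise.

**Lemma 4.** *Consider step $t$, with no counter work started and the picker at $x_j$. In dial-a-ride, assume at least $N$ free seats. In order picking, assume that the current batch must visit $h$ and has between $N$ and $c/2$ free bins.*

*Then every plan spends at least $4+\kappa k_t$ in the counter, and at least $8+\kappa k_t$ if $j<i_t$. For $j=i_t$, the first bound is attained by taking the work at $x_j$ to $h$ and serving the rest later, starting empty from $h$.*

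*Proof.* See Electronic Companion B. ∎

Offline, the whole counter can be served from $h$ in time $16(k_T+1)=16T/N+O(N)$. For this small price, *Reopt* spends time $T$ walking away and needs almost as long to come back.

#### 3.3.2 Case of order picking and closed dial-a-ride

**Theorem 2.** *In general networks, $\sigma(Reopt)=4$ in Pcart, Robot, and closed dial-a-ride. For capacity $c\ge8$, the ratio is at least $(4N-4)/(N+16)$, where $N=\lfloor c/2\rfloor-1$.*

*Proof.* Lemma 1 gives the upper bound. For the lower bound, take a counter with hub $s$ and a ramp with $D=10$. Attach a node $w$ to $v_0$ by a unit edge, and attach a star with center $s$. Then $d(s,v_0)=13$ and $d(s,w)=14$. Counter step $t$ occurs at time $14+t$.

*Order picking.* The star has a set $\Lambda$ of $5T$ leaves at distance $1/10$. We release

- the order $\{w\}$ at time 0;
- the order $\{w\}\cup\Lambda$ and $c-N-2$ orders $\{w,s\}$ at time 13;
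- $c-1$ orders $\Lambda$ at time 15.

At time 13, the picker is at $v_0$ and can finish within $T+15$. A plan that visits $w$ after $s$ takes more than $T+26$. Hence she picks all items at $w$ at time 14. At time 15 she is at $v_0$ with $N$ free bins, or $N+1$ if a robot has left with the order $\{w\}$.

The orders $\Lambda$ do not all fit into the current batch. So two batches must cover the star, and each spends at least $T-1/5$ there. Two tours of total length $2T$ suffice. By Lemma 4, condition (2) holds with $C=4+\kappa k_t+2T$.

The ramp can be left only by a chord. Lemma 3 and induction show that the picker is at $v_{t-1}$ at every step $t$. The last step gives
$$Reopt(I)\ge T+(T-3T/N)+2T.$$
Offline, one batch collects all $c$ orders containing $\Lambda$ and a second one collects the other orders at $w$. The counter follows. Thus $CIOPT(I)\le T+16T/N+O(N)$.

*Closed dial-a-ride.* The star has $N$ leaves at distance $T/(2N)$. At time 0, release one request from $w$ to each leaf. *Reopt* loads all of them and passes $v_0$ at time 15. Now release $c-1$ requests from $s$ to each leaf.

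On the first visit to any leaf but the last, the vehicle holds a request for another leaf. It therefore cannot deliver all $c$ requests of the visited leaf. So $2N-1$ leaf visits are necessary, and they suffice. Condition (2) holds with $C=4+16k_t+2T-T/N$, which gives $Reopt(I)\ge4T-4T/N$.

Offline, fetch the requests at $w$ one at a time and visit each leaf once. Again $CIOPT(I)\le T+16T/N+O(N)$.

In both cases, let $T\to\infty$ and then $c\to\infty$. ∎

#### 3.3.3 Case of open dial-a-ride

An open dial-a-ride schedule cannot be reversed, so the argument of Lemma 1 fails. The true ratio is larger than 4.

**Theorem 3.** *For open dial-a-ride in general networks, $\sigma(Reopt)=31/7$.*

The theorem follows from Propositions 1 and 2.

**Proposition 1.** *In open dial-a-ride, $Reopt(I)\le\frac{31}{7}\,CIOPT(I)$ for every instance.*

*Proof.* Scale so that $CIOPT(I)=1$, and let $P(t)$ be the offline position at time $t$. Simultaneous offline operations keep their order in the schedule. At time $r_n\le1$, let *Reopt* be at $p$ with load $\Lambda$, and let its optimal plan have length $3+\xi$. We must show $\xi\le3/7$. If $\Lambda$ is empty, returning to $s$ and following $P$ takes at most 2. So assume that $\Lambda$ is not empty.

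Let $\theta$ be the time of the last offline pickup of a request in $\Lambda$. This pickup ends the *prefix* of $P$, and the rest is the *suffix*. Put
$$z=P(\theta),\qquad \alpha=d(s,z),\qquad \beta=d(z,p).$$
*Reopt* has visited $z$, so $\alpha+\beta\le1$.

A request in $\Lambda$ is *short* if $CIOPT$ delivers it in the prefix, and *long* otherwise. A waiting request is *crossing* if $CIOPT$ picks it up in the prefix and delivers it in the suffix. There are at most $c$ long and crossing requests together.

Fix a seat for each request in the offline vehicle. The *predecessors* of a loaded request are the waiting requests that use its seat before it. Our plans use two endings.

- (E1) Suppose the vehicle is at $z$ and holds exactly the long and crossing requests. It can follow the suffix, return to $s$, and follow the prefix. This takes at most $2-\theta+\alpha$.
- (E2) Suppose the vehicle is at $s$, its requests have distinct seats, and their predecessors are served. It can follow $P$ and finish in time 1.

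*Plan 1.* Go to $z$ and follow the prefix backwards, delivering the short requests. Follow it forwards, loading the crossing requests, and use (E1). This gives
$$\xi\le\theta. \tag{3}$$

*Plan 2.* Go to $P(1)$, unload along $P$ backwards, and use (E2). This gives
$$\xi\le\beta-\theta\le1-\alpha-\theta. \tag{4}$$

By (3) and (4), $2\xi\le1-\alpha$. It remains to prove
$$3\xi\le1+2\alpha, \tag{5}$$
because then $7\xi\le(1+2\alpha)+2(1-\alpha)=3$.

*Plan 3.* Suppose there are at most $c/2$ long requests. Go to $z$ and deliver the short requests along the prefix backwards. Follow the prefix forwards, serving the predecessors of the long requests. The load is at most twice the number of long requests. Return to $s$ and use (E2). The length is at most $\beta+2\theta+\alpha+1$, so $\xi\le2\theta-1$. Adding (4) twice proves (5).

We may therefore assume that there are fewer than $c/2$ short requests.

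*Plan 4.* Here we use the cyclic argument of Mosheiov (1994). At each stage of the prefix, let $f$ be the number of crossing requests picked up so far, minus the number of short requests delivered so far. Choose a stage before the final pickup that maximizes $f$, and let $y$ be its location.

Go to $y$ and follow the prefix to $z$. Then go to $s$ and follow the prefix to $y$. On both parts, deliver the short requests and load the crossing ones. By maximality, the load on the first part is at most $|\Lambda|$. On the second part it is at most its final value, the number of long and crossing requests. Go to $z$ and use (E1). This gives $\xi\le2\alpha-1+d(p,y)+d(y,z)$.

Let $\theta'$ and $\theta''$ be the times of the offline pickups of requests in $\Lambda$ immediately before and after the chosen stage. Set $\theta'=0$ if there is no earlier one, and put $\lambda=\theta''-\theta'$. *Reopt* has visited $z$, $P(\theta')$ and $P(\theta'')$. Fix one visit to each, and call the last two points $u_1,u_2$ in the order of these visits. Since $d(u_1,y)+d(y,u_2)\le\lambda$,
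$$\xi\le2\alpha-1+\lambda+d(u_1,z)+d(u_2,p). \tag{6}$$

*Plan 5.* Go to $P(1)$ and follow $P$ backwards to the pickup at $\theta''$, unloading on the way. The remaining load consists of short requests that $CIOPT$ has picked up by $\theta'$.

Go to $s$ and follow $P$ up to the pickup at $\theta'$. Deliver the loaded requests that $CIOPT$ delivers on this part, and serve the predecessors of the others. These others are in the offline vehicle together, so their seats are distinct. The load is at most twice the number of short requests. Return to $s$ and use (E2). This gives
$$\xi\le\beta-\theta-\lambda+d(s,u_1)+d(s,u_2). \tag{7}$$

The past route of *Reopt* runs from $s$ to $p$ and has length at most 1. We distinguish two cases.

If it visits $u_1$ no later than $z$, then $d(s,u_1)+d(u_1,z)+\beta\le1$ and $d(s,u_2)+d(u_2,p)\le1$. Adding (3), (6) and (7) gives (5).

Otherwise it visits $z,u_1,u_2$ in this order, so $\alpha+d(z,u_1)+d(u_2,p)\le1$. Then (6) gives $\xi\le\alpha+\lambda$. Moreover, $d(s,P(\theta'))\le\theta'$ and $d(s,P(\theta''))\le\alpha+\theta-\theta''$. So (7) gives $\xi\le\alpha+\beta-2\lambda\le1-2\lambda$. Twice the first bound plus the second is (5). ∎

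This proof uses only the triangle inequality, so it applies to every continuous metric space. Equality requires $\alpha=1/7$ and $\theta=3/7$. Our lower bound realizes these proportions with a line of length $a$, a loop of length $2a$, and a tail of length $4a$.

**Proposition 2.** *For every $N\ge3$ and every multiple $a\ge10$ of $N$, there is an open dial-a-ride instance with*
$$Reopt(I)\ge31a-18a/N,\qquad CIOPT(I)\le7a+96a/N+O(N).$$

*Proof.* The construction and its analysis are in Electronic Companion C. Up to lower-order terms, *Reopt* spends $a$ being lured to the loop and filled with an obstructive load. It then spends $6a$ on a ramp, $10a$ on the last chord, and $14a$ on the actual work. ∎

Letting $a\to\infty$ and then $N\to\infty$ proves Theorem 3.

#### 3.3.4 Case of unlimited capacity

Without a capacity limit, the counter is unavailable. The precedence of pickups over deliveries can take its place.

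**Theorem 4.** *For closed and open dial-a-ride with $c=\infty$ in general networks, $\sigma(Reopt)=3$.*

*Proof.* Lemma 1 gives the upper bound, and Electronic Companion D gives the lower bound. ∎

## 4 Conclusion

We determined the strict competitive ratio of immediate reoptimization in order picking and dial-a-ride. The lower bounds share one mechanism. *Reopt* accepts any commitment that saves a small amount, and an adversary can offer this saving many times while paying for it only rarely. Policies that complete their current tour before replanning have strictly better guarantees.

These are worst-case results for large capacities, and they do not conflict with the good typical performance observed by Lorenz et al. (2024a). Several questions remain open: the exact ratio for each fixed finite capacity, the dial-a-ride ratios on the line and in the plane, and the ratio in *Robot* when the depot lies inside an aisle.

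# Electronic Companion

## A Proof of Lemma 2

The *vertices* of the warehouse are the crossings of aisles and cross-aisles. If $P$ contains no vertex, it lies within one edge and we take $\mathcal C=P$.

Otherwise, let $R_0$ be the part of the grid in the smallest axis-parallel rectangle containing the vertices of $P$. Outside $R_0$, the walk only enters edges that stick out of one of the four sides, and it never reaches their far ends. The edges on one side have a common length $\omega$. Call the side *deep* if $P$ enters two different edges there to depths with sum at least $\omega$. Move every deep side outwards by one grid step, call the result $R$, and put $\mathcal C=R\cup P$.

Thus $\mathcal C$ consists of $R$ and some *teeth*. Each tooth has depth less than $\omega$, and so does the sum of any two teeth on the same side.

*Shortest paths stay in $\mathcal C$.* Suppose a shortest path has a section $Q$ with its ends in $\mathcal C$ and its interior outside. Each end lies in $R$ or is the tip of a tooth. Let $\delta,\delta'$ be their distances from $R$.

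Let $\pi$ be the coordinatewise projection onto the rectangle. For each side, consider the amount by which a point lies beyond that side. The length of $Q$ equals the length of $\pi(Q)$ plus the total variation $V$ of these four amounts. The two ends are also joined by a walk of length $\delta+|\pi(Q)|+\delta'$. So $V>\delta+\delta'$ would be a contradiction.

If $\delta=\delta'=0$, then $V>0$ because $Q$ leaves $R$. Otherwise, $Q$ continues from each tip to the far end of its edge. Two tips on the same side give $V\ge2\omega-\delta-\delta'>\delta+\delta'$. In the remaining cases, each tip of depth $\delta$ contributes at least $2\omega-\delta>\delta$ on its own side.

*The distance bound.* It is immediate for $p\in P$, so let $p\in R$. On each deep side, take two excursions that witness its depth. At least one is a round trip from $R_0$. Otherwise $s$ and $e$ would be interior points of two different parallel edges, which the hypothesis excludes. Delete this round trip, and extend the other excursion to the far end of its edge and back. The length does not increase.

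The new walk visits a vertex on every side of $R$. Between its first vertex $s'$ and its last vertex $e'$, it therefore attains each of the two coordinates of $p$. The distance from a vertex to any point of the grid is the rectilinear distance. Summing over both coordinates shows that $d(s',p)+d(p,e')$ is at most the length of this part of the walk. Adding the initial and final parts completes the proof. ∎

## B Proof of Lemma 4

Write $k=k_t$ and $i=i_t$.

*Attainment.* After the $i$ orders or requests at $x_i$ have been taken to $h$, exactly $kc$ remain that are bound for $h$. Since $k\ge N$ and $N\le c$, they split into $k$ groups of size $c$, each involving at most one node $x_j$. Serve each group on a round trip between $h$ and $h'$ through that node. In dial-a-ride, each outward leg carries $c$ requests $h\to h'$. In *Robot*, use one-way trips in alternating directions.

*Lower bound in dial-a-ride.* The part of the plan before the first visit to $h$ takes at least 4. It takes at least 12 if it picks up anywhere other than $x_j$.

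A later excursion from $h$ into the counter takes at least 8 if it reaches $h'$, at least 8 if it brings requests back, and at least 16 if it does both. At least $k$ excursions reach $h'$. The first part brings at most $c$ requests to $h$, so at least $k$ excursions bring requests back. If $j<i$ and the first part picks up only at $x_j$, then at least $k+1$ do.

The same count shows that a vehicle entering the counter at $h$ spends at least $16k$ there.

*Lower bound in order picking.* The current batch spends at least 4 in the counter. It spends at least 8 if it visits a counter node other than $x_j$ and $h$.

A later batch with $\mu\ge1$ counter orders spends at least $\kappa/2$ there. If $\mu>c/2\ge N$, it visits $h$ and either $h'$ or two of the nodes $x_1,\dots,x_N$, so it spends at least $\kappa$. In both cases it spends at least $(\kappa/2)\lceil2\mu/c\rceil$.

The later batches contain more than $kc-c/2$ counter orders, so together they spend at least $\kappa k$. If $j<i$ and the current batch takes only counter orders of $x_j$, they contain more than $kc$. They then spend at least $\kappa k+4$. ∎

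## C Proof of Proposition 2

### C.1 The network

The *main network* has three parts that meet at a junction $g$:

- the *line*, an edge $sg$ of length $a$;
- the *loop*, a cycle of length $2a$ through $g$, whose point opposite $g$ is $m$;
- the *tail*, an edge $ge$ of length $4a$.

Add a counter with hub $e$, and a ramp over it with $D=4a$ and $T=6a$. Join $v_0$ to $g$ by an edge of length 10, and to $s$ by a *corridor* of length $a+10$.

The ramp connects $v_0$ to any $x_j$ in no less than $4a-1$. So connections through $v_0$ have length at least $a+20$ from $s$ to $g$, at least $5a+9$ from $s$ to $x_j$, and at least $4a+9$ from $g$ to $x_j$. The direct distances are $a$, $5a+4$ and $4a+4$. Connections through $v_0$ from $s$ or $g$ to $e$ exceed the direct ones by at least 13. This has two consequences.

- (D1) Shortest paths between points of the main network and the counter avoid the corridor and the ramp.
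- (D2) Let $w$ be a corridor point at least 10 from $s$. Visiting $w$ after a stop in the main network lengthens a plan by at least 10, provided that all its other stops are in the main network.

Put
$$\nu=N+5a+2,\qquad R=20a\nu,\qquad c=20R,\qquad \gamma=\frac1{2(a+c)}.$$

### C.2 Luring and loading the vehicle

We release the following *lures* one at a time, in this order.

1. Requests with equal source and destination, at the corridor points at distance $10,11,\dots,a+10$ from $s$. The last of these points is $v_0$.
2. Requests from $v_0$ to the points at distance $1,\dots,a$ from $g$ on one fixed half of the loop, followed by $R+1$ more requests $v_0\to m$.
3. Requests from $v_0$ to the points at distance $1,\dots,4a$ from $g$ on the tail. These are followed by requests $v_0\to e$ until types 2 and 3 together comprise $c-N$ requests.

The first lure appears at time 0. Each later one appears $\gamma$ after the previous one is picked up. At time 10, when the first lure is served, we also release $c-1$ *line requests*: one request $s\to e$ and $c-2$ requests $s\to g$.

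We show that *Reopt* goes straight to each new lure and picks it up. Let $V$ be the optimal remaining time just before its release. By (D2), a plan that stops at the lure's source after a stop in the main network has length at least $V+10$. It thus suffices to exhibit a shorter plan.

For type 1, a round trip to the lure gives length at most $V+2+2\gamma$.

For types 2 and 3, return to $v_0$, load the lure, and restart the previous plan. We show that adapting this plan costs at most 4, for a total of $V+2\gamma+4$. The plan picks up only at $s$. We may assume that it passes $g$ first, because a shortest path from $v_0$ to $s$ runs through $g$.

Consider the branch, half-loop or tail, that contains the new destination. The previously loaded requests have destinations at all depths $1,\dots,H$ of this branch and none deeper, for some $H\ge0$. The new destination has depth at most $H+1$. There are three cases.

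- If the branch is the tail and the plan reaches $e$ before $g$, it passes the new destination before any pickup. Nothing is added.
- Otherwise, if $H=0$, deliver the lure at the first visit to $g$, at cost 2.
- Otherwise, call the first excursion into the branch that reaches depth $H$ the *deep* one. Merge all earlier excursions into one at the first visit to $g$, of depth 0 if there are none. This does not increase the length or the load. Extend the merged excursion by one unit. This delivers another request and frees a seat for the lure until the deep excursion. Extend the deep excursion by at most one unit to deliver the lure.

Consecutive pickups are therefore $1+2\gamma$ apart for type 1 and $2\gamma$ apart otherwise. At a time $t_0\in[a+10,a+11]$, the vehicle is at $v_0$, holds all lures of types 2 and 3, and has $N$ free seats. The line requests are still waiting.

### C.3 The remaining work

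At time $t_0$, we release $15R$ *return requests* $m\to g$. We also subdivide the loop into edges of length $1/10$. From each subdivision point other than $g$, we release $\nu$ *loop requests* with destination $e$. There are at most $R$ loop requests.

**Lemma 5.** *With the load above and without the counter requests, the remaining work takes at least $18a-1/5$ when started at $g$. When started at $e$, it takes at least $14a-1/5$, and some plan of length $14a$ ends at $e$.*

*Proof.* From $e$, unload along the tail, and then unload on a round trip to $m$. Fetch the line requests from $s$, go around the loop serving it, and return to $e$. This takes $4a+2a+2a+2a+4a=14a$. The lower bound from $e$ follows from the one from $g$, because $d(g,e)=4a$.

Now consider a plan from $g$ that is shorter than $18a$. It spends at least $2a$ on the line and at least $2a$ on the loop, so it traverses the tail at most three times. We use two facts.

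- (F1) Before the first visit to $e$, at most $N+5a+R+1\le2R$ seats are available for new requests.
- (F2) Before the first visit to either $e$ or $m$, at most $N+5a=\nu-2$ loop requests can be picked up.

Suppose that the plan traverses the tail three times. Then it makes only one round trip to $s$ and only one to $m$. It loads all $c-1$ line requests at once, so at most one other request is aboard at $s$. Hence both $e$ and $m$ are visited before $s$. The return requests and (F1) force $e$ to precede $m$. The request $s\to e$ forces the last traversal of the tail to follow $s$. So the order of visits is $e,m,s,e$.

By (F2), at most $\nu-2$ loop requests are picked up before the first visit to $e$. At most one more is picked up before $s$. So a loop request still waits at $m$ afterwards, which is a contradiction.

Thus the plan traverses the tail at most twice. Before reaching $e$, it makes at most six round trips to $s$ or $m$. By (F1), it picks up at most $12R$ line and return requests on them, so requests of both kinds are left. It must therefore come back from $e$ and spend another $2a$ on the line and $2a$ on the loop.

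Consequently, all requests bound for $e$ are picked up before $e$ is reached. This takes $2a$ on the line. By (F2), every subdivision point other than $g$ still has a request when $m$ is first reached, which takes at least $a$ on the loop.

The vehicle must then walk from $m$ to $g$ through all subdivision points. This walk misses at most one edge. It uses the edges of one half of the loop an odd number of times, and those of the other half an even number of times. Its length is therefore at least $3a-1/5$. In total, the plan takes at least
$$8a+4a+2a+a+(3a-1/5)=18a-1/5.\qquad∎$$

### C.4 The drift and the final comparison

Counter step $t$ occurs at time $t_0+t-1$, for $t=1,\dots,6a$. Suppose that the vehicle is at $v_{t-1}$ at step $t$.

By (D1), a plan from $x_j$ splits into time in the counter and time in the main network. Lemmas 4 and 5 show that (2) holds with $C=4+16k_t+14a$. By Lemma 3, the best plan using a chord goes through $v_t$ and has length at most $18a+16k_t+t+2$.

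Any other plan leaves the ramp at $v_0$ towards $g$ or $s$. The corridor is no shorter than the way to $s$ through $g$. By Lemma 5 and the count in Section B, such a plan has length at least
$$(t-1)+10+(18a-1/5)+16k_t,$$
which is larger. By induction, the vehicle walks along the whole ramp.

The last step occurs after time $7a$. By Lemma 3, the plan computed then is longer than $4a+6a-18a/N+14a$. Hence $Reopt(I)\ge31a-18a/N$.

Offline, wait at $s$ until time 12 and load the line requests. Walk through the corridor, serving the lures of type 1 with the free seat, and deliver at $g$. Fetch the lures of type 2 from $v_0$. Go around the loop, starting with the half that contains their destinations, and load the loop and return requests. The load on the loop is at most $16R+1\le c$.

After delivering the return requests at $g$, fetch the $c-N-a-R-1$ lures of type 3. They fit beside the loop requests and the request $s\to e$. Follow the tail and reach $e$ at time $7a+72$, after the last release. Serving the counter takes at most $16(N+6a/N+1)$. Thus $CIOPT(I)\le7a+96a/N+O(N)$. ∎

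## D Proof of the lower bound in Theorem 4

Take a star with center $s$. It has leaves $x_1,\dots,x_N$ and $z_1,\dots,z_{T/N}$ at distance 2, a leaf $y$ at distance $Y=4T/N$, and a leaf $u$ at distance $T/2$. Add a ramp over $x_1,\dots,x_N$ with $D=10$. It creates no shortcuts between leaves.

A request $v_0\to v_0$ at time 0 brings the vehicle to $v_0$ at time 11. At that time, release $u\to s$ and the chain of requests $x_1\to x_2,\ \dots,\ x_{N-1}\to x_N,\ x_N\to y$.

At time $10+t$, with $q=q_t$ and $i=i_t$, release $z_q\to x_i$. If $i=1$, also release $y\to z_q$ and, for $q>1$, the request $z_{q-1}\to y$.

Starting at $x_i$, all these requests are served by visiting
$$u,\quad z_1,\dots,z_{q-1},\quad x_{i+1},\dots,x_N,\quad y,\quad z_1,\dots,z_q,\quad x_1,\dots,x_i.$$
Let $C$ be the length of this plan. It equals $2+T+2Y+4(N+2q-1)$ in the closed problem and is 2 less in the open one.

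Now consider any plan from $x_j$. It makes a round trip to $u$. Each of $x_1,\dots,x_N,z_1,\dots,z_q,y$ is a destination, so it is visited after the start. If $y$ is visited twice, the length is at least $2+T+3Y+4(N+q)\ge C+4$.

Otherwise $y$ is visited once, and the plan does not end there. Every directed cycle of requests contains a leaf that is visited twice, where the start counts as a visit to $x_j$. The cycles $y\to z_l\to y$ force second visits to $z_1,\dots,z_{q-1}$, so $F_j\ge C$. If $j<i$, the cycle $z_q\to x_i\to\dots\to x_N\to y\to z_q$ avoids $x_j$ and forces one more visit. Then $F_j\ge C+4$.

So (2) holds at every step, and Lemma 3 gives $Reopt(I)\ge3T-3T/N$. Offline, wait until time 11, serve the requests at $v_0$ and $u$, and then serve the rest. This gives $CIOPT(I)\le T+16T/N+O(N)$. Letting $T\to\infty$ and then $N\to\infty$ completes the proof. ∎
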